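\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Match}{\textnormal{\textsc{Match}}}

\title{The Approximation Threshold of Sparse PCA\\ at Linear Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sparse PCA with $k$ components on disjoint supports, each using at most a fraction $\delta$ of the variables. The problem has an approximation scheme when the covariance matrix has low rank. We determine how well it can be approximated on arbitrary covariance matrices. For every fixed $k$ and $\delta$ we give a variational formula for a constant $\rho(k,\delta)$ such that every smaller ratio is achievable in polynomial time and, under the randomized Exponential Time Hypothesis, no larger ratio is. This is new even for a single component. The optimal algorithm uses semidefinite programming to compute sketches of rank at most $k^3+k$, and solves them by bipartite matching. The threshold is $(2+o(1))\,p\ln(1/p)$ as $p=\min\{\delta,1/k\}\to0$. When the supports need only be disjoint, it equals $\E[\max_{j\le k} g_j^2]/k$ for independent standard Gaussians $g_j$, which is $\frac12+\frac1\pi$ for two components.
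\end{abstract}

\section{Introduction}

Sparse PCA gives up some explained variance in exchange for components that involve few variables. Given a $d\times d$ positive semidefinite (PSD) matrix $A$, the version with $k$ disjoint components asks for
\begin{equation}\label{eq:spca}
\OPT(A)=\max_{X\in\mathcal X_k}\Tr(X^\top AX).
\end{equation}
Here $\mathcal X_k$ is the set of $d\times k$ matrices whose columns $X^1,\dots,X^k$ have norm at most $1$, at most $s$ nonzero entries each, and pairwise disjoint supports. The case $k=1$ is ordinary sparse PCA. The case $s=d$ is known as disjoint PCA, or clustering of variables \cite{VQ,VS}. We call $\delta=s/d$ the \emph{density}.

Asteris, Papailiopoulos, Kyrillidis and Dimakis \cite{APKD} reduced \eqref{eq:spca} to a family of bipartite matching problems. Their algorithm, which we call \Match, achieves ratio $1-\eta$ on rank-$r$ matrices in time $O(1/\eta)^{rk}\,\mathrm{poly}(d)$.\footnote{They require unit norms and exactly $s$ nonzero entries. For $ks\le d$ this gives the same supremum. For $ks>d$ their algorithm and analysis apply to \eqref{eq:spca} once the matching is not required to be perfect.} For a general input they run it on a low-rank sketch, and they note that this yields an approximation scheme if the sparsity is linear and the spectrum decays.

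It has remained open what can be guaranteed without such decay, and whether a method other than sketching would do better. The gap is wide already for $k=1$. Truncating the leading eigenvector achieves ratio $\delta$. Some ratio close to $1$ is NP-hard, and under the Small-Set Expansion Hypothesis every constant ratio is hard once $\delta$ is small enough \cite{CPR}. To our knowledge, the best ratio was not known for any pair $(k,\delta)$ except the trivial pair $(1,1)$. We determine it for all fixed pairs.

\paragraph{Our Contributions}
\begin{enumerate}
\item We define a constant $\rho(k,\delta)$ and give a polynomial-time algorithm with ratio $\rho(k,\delta)-\epsilon$ on every PSD input (Theorem~\ref{thm:alg}). It runs \Match\ on sketches of a new kind. Their rank does not depend on $\epsilon$ or $\delta$, and is at most two when $k=1$.
\item We prove that no polynomial-time algorithm achieves $\rho(k,\delta)+\epsilon$, assuming the randomized Exponential Time Hypothesis (Theorem~\ref{thm:hard}). Sketching followed by matching is therefore optimal among all efficient methods.
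\item We compute $\rho(k,1)$ in closed form and find the asymptotics of $\rho$ (Theorem~\ref{thm:value}). We show that the truncated SVD is an asymptotically optimal sketch, with no assumption on the spectrum (Theorem~\ref{thm:svd}). For one component, the law $2\delta\ln(1/\delta)$ extends to vanishing densities, down to $\exp(-(\ln d)^{1/5})$ (Theorem~\ref{thm:vanish}).
\end{enumerate}

The \emph{randomized ETH} states that no bounded-error algorithm decides 3SAT with $N$ clauses in time $2^{o(N)}$ \cite{IPZ}. We describe algorithms and reductions in real arithmetic, with exact eigendecompositions and semidefinite programming. Polynomially many bits of precision suffice for all estimates.

\section{Sparse PCA through Gaussian Twins}

Write $A=VV^\top$, where $V\in\R^{d\times n}$ has rows $v_1,\dots,v_d$ and $n\le d$. Let $\B$ denote the matrices with $k$ columns, each of norm at most $1$; the number of rows will be clear from context. As observed in \cite{APKD}, $\OPT(A)$ is the maximum over $C\in\B$ of the weight of a best matching of variables to components, where assigning variable $i$ to component $j$ earns $\ip{v_i}{C^j}^2$. This weight depends only on the distribution of the rows of $VC$, so we extend it to arbitrary distributions.

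Let $w\in\R^k$ be a random vector with finite second moments. A \emph{labeling} is a random variable $L\in\{0,1,\dots,k\}$, jointly distributed with $w$, such that $\Pr[L=j]\le\delta$ for each $j\ge1$. Define
\[
F(w)=\sup_L\ \E\sum_{j=1}^k w_j^2\,\one\{L=j\},
\qquad
\OPT(v)=\max_{C\in\B}F(C^\top v),
\]
where $v$ is a random vector of any dimension. If $i$ is uniform in $[d]$, then $\OPT(A)=\OPT(\sqrt d\,v_i)$ (Lemma~\ref{lem:basic}).

\begin{definition}
A \emph{model} is a finitely supported random triple $(\omega,u,b)$ in which $u\in\R^k$ is a function of $\omega$, and $b\in\R^k$ satisfies $\E[b\mid\omega]=0$. Let $\Sigma_\omega=\E[bb^\top\mid\omega]$. The \emph{Gaussian twin} of the model is the random vector
\[
\tilde v=(u,b_1,\dots,b_{k^2}),
\]
where, given $\omega$, the vectors $b_\ell$ are independent with law $\mathcal N(0,\Sigma_\omega)$. We set
\begin{equation}\label{eq:rho}
\rho(k,\delta)=\inf\frac{\OPT(\tilde v)}{\OPT(u,b)},
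\end{equation}
where the infimum is over models with $\OPT(u,b)>0$.
\end{definition}

One should think of $u$ as the part of an optimal solution that an efficient algorithm can find, and of $b$ as the part for which it can find only a covariance. The algorithm replaces $b$ by Gaussian noise with that covariance, and \eqref{eq:rho} measures the worst possible loss. The formula involves neither $d$ nor the rank.

\begin{algorithm}[ht]
\caption{Sparse PCA on a Semidefinite Sketch}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $A=VV^\top$ scaled so that $\|V\|_2=1$; integers $k,s$; accuracy $\eta\in(0,1)$.
\FOR{\textbf{each} random matrix $C$ in the list returned by Algorithm~\ref{alg:list}}
\STATE Draw independent centered Gaussian matrices $Z_1,\dots,Z_{k^2}$ with the covariance of $C$.
\STATE Let $U$ be the span of the columns of $\E C,Z_1,\dots,Z_{k^2}$, with orthogonal projector $P_U$.
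\STATE Run \Match\ with accuracy $\eta$ on the sketch $VP_UV^\top$.
\ENDFOR
\RETURN the solution found that has the largest value of $\Tr(X^\top AX)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
For every $k\ge1$, rational $\delta\in(0,1]$ and $\epsilon>0$, there is $\eta>0$ with the following property. On any PSD matrix $A$ with $s=\delta d$, Algorithm~\ref{alg:main} outputs $X\in\mathcal X_k$ such that
\[
\Tr(X^\top AX)\ge(\rho(k,\delta)-\epsilon)\cdot\OPT(A)
\]
with probability at least $0.9$, in time $f(k,\delta,\epsilon)\cdot\mathrm{poly}(d)$ for some function $f$.
\end{theorem}

The proof is in Section~\ref{sec:pf-alg}. It relies on the subroutine that we describe next.

\subsection{Relaxed Solutions of Small Spread}

We relax $C$ to a random $n\times k$ matrix, specified by its first two moments. For $i\in[d]$ and $0\le j\le k$ we introduce a PSD matrix $Q_{ij}$ with rows and columns indexed by $0,\dots,k$. It represents the moments of $(1,C^\top v_i)$ on the event that variable $i$ receives label $j$. This gives the semidefinite program
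\begin{equation}\label{eq:sdp}
\begin{aligned}
\text{maximize}\quad&\textstyle\sum_{i}\sum_{j\ge1}Q_{ij}[j,j]\\
\text{subject to}\quad&\textstyle\sum_{j=0}^kQ_{ij}=\E\,(1,C^\top v_i)(1,C^\top v_i)^\top&&(i\in[d]),\\
&\textstyle\sum_iQ_{ij}[0,0]\le s,\qquad \E\|C^j\|^2\le1&&(j\in[k]).
\end{aligned}
\end{equation}
Define the \emph{spread} of $C$ as $\max_{\|\Theta\|_F=1}\Var\ip{\Theta}{C}$. When the spread is small, a single Gaussian sample behaves like the whole distribution. A bound on the spread is not a convex constraint. We enforce it by guessing $C$ along its directions of large variance, solving again, and averaging.

Let $T=\lceil k/\eta^2\rceil$. For a subspace $H\subseteq\R^n$ with a fixed orthonormal basis, let $\mathcal G(H)$ consist of the matrices in $\B$ whose columns lie in $H$ and whose coordinates are integer multiples of $\eta/\sqrt{kT^3}$. For $B\in\mathcal G(H)$, the condition that $P_HC=B$ almost surely is linear in the moments of $C$.

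\begin{algorithm}[ht]
\caption{Compute Candidate Relaxed Solutions}\label{alg:list}
\begin{algorithmic}[1]
\STATE $H_1\gets\{0\}$.
\FOR{$t=1,\dots,T^2$}
\STATE Branch over all $B_t\in\mathcal G(H_t)$.
\STATE Solve \eqref{eq:sdp} with the additional constraint $P_{H_t}C=B_t$, obtaining $C_t$.
\STATE $Y_t\gets\E\,(C_t-B_t)(C_t-B_t)^\top$.
\STATE $H_{t+1}\gets$ the span of $H_t$ and the eigenvectors of $Y_t$ with eigenvalue above $\eta^2$.
\ENDFOR
\STATE Split each branch into $T$ blocks of $T$ consecutive steps.
\RETURN for every block of every branch, the uniform mixture of its $T$ solutions.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:list}
Let $\|V\|_2=1$. Algorithm~\ref{alg:list} solves a number of programs bounded in terms of $k$ and $\eta$. Its list contains a feasible solution of \eqref{eq:sdp} with value at least $\OPT(A)-2\eta\sqrt k$ and spread at most $22k\eta^2$.
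\end{lemma}

\section{Hardness Beyond the Threshold}

\begin{theorem}\label{thm:hard}
Assume the randomized ETH, and fix $k\ge1$, rational $\delta\in(0,1]$ and $\epsilon>0$. No randomized polynomial-time algorithm achieves ratio $\rho(k,\delta)+\epsilon$ on the instances of \eqref{eq:spca} with $s=\delta d$. The same holds for time $\exp((\log d)^{2-c})$, for any $c>0$.
\end{theorem}

Given any model and a 3SAT formula, we build an instance whose optimum is essentially at least that of the model if the formula is satisfiable, and at most that of the twin otherwise. We write $b$ as a function of a Gaussian vector and expand it in Hermite polynomials. We then attach a tensor of order $q$ to the terms of degree $q$. A theorem of Harrow and Montanaro \cite{HM} lets us restrict these tensors. If the formula is satisfiable, rank-one tensors remain available, and they reproduce $b$. If it is not, every available tensor is far from rank one across every cut, and the fourth moment theorem makes every projection nearly Gaussian given $\omega$.

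To reach the exact constant, a single choice of tensors must reproduce $b$ for all values of $\omega$ at once, while every covariance $\Sigma_\omega$ is preserved. We achieve this by encoding $b$ through the position of the largest coordinate of a Gaussian vector. By symmetry, all mean-zero functions of this position divide their variance among the Hermite degrees in the same proportions. The proof is in Section~\ref{sec:pf-hard}.

\section{The Value of the Threshold}

Let $g\sim\mathcal N(0,I_k)$ and $g_*=\max_jg_j^2$. Put $p=\min\{\delta,1/k\}$, choose $\tau_*\ge0$ with $\Pr[g_*\ge\tau_*]=kp$, and define
\[
\Gamma=\Gamma(k,\delta)=\tfrac1k\,\E\bigl[g_*\one\{g_*\ge\tau_*\}\bigr].
\]

\begin{theorem}\label{thm:value}
\begin{enumerate}
\item[(a)] For all $k$ and $\delta$, we have $\Gamma/(1+\Gamma)\le\rho(k,\delta)\le\Gamma$.
\item[(b)] $\rho(k,1)=\E[g_*]/k$. In particular, $\rho(2,1)=\frac12+\frac1\pi$.
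\item[(c)] $\rho(k,\delta)=(2+o(1))\,p\ln(1/p)$ as $p\to0$.
\end{enumerate}
\end{theorem}

For example, the threshold for one component on $1\%$ of the variables lies between $0.0779$ and $0.0845$, whereas eigenvector truncation guarantees $0.01$. The upper bound in (a) is not always tight (Section~\ref{sec:example}). In case (b), the proof shows that a very simple method is optimal in expectation: apply a uniformly random rotation to the top $k$ PCA loadings, and assign each variable to its loading of largest magnitude.

The lower bound in (a) is already reached by the truncated SVD, the sketch used in the experiments of \cite{APKD}. That method is thus within a factor $1+\Gamma$ of the best possible.

\begin{theorem}\label{thm:svd}
For all $k,\delta,\epsilon$ there are constants $r,\eta$ such that \Match, run on the best rank-$r$ approximation $A_r$ of $A$, achieves ratio $\Gamma/(1+\Gamma)-\epsilon$ on every PSD matrix $A$ with $s=\delta d$.
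\end{theorem}

For a single component, the same picture holds at sublinear sparsity.

\begin{theorem}\label{thm:vanish}
Let $k=1$. Let $s=s(d)$ be computable in time $\mathrm{poly}(d)$, with $\delta=s/d\to0$.
\begin{enumerate}
\item[(a)] If $\delta=d^{-o(1)}$, then ratio $(2-o(1))\,\delta\ln(1/\delta)$ is achievable in polynomial time.
\item[(b)] If $\delta\ge\exp(-(\ln d)^{1/5})$ and the randomized ETH holds, then for every $\epsilon>0$, ratio $(2+\epsilon)\,\delta\ln(1/\delta)$ is not achievable in randomized polynomial time.
\end{enumerate}
\end{theorem}

\section{Related Work}

At fixed rank, sparse PCA is solvable exactly for one component \cite{APK} and for a fixed number of disjoint components \cite{DP}. Del Pia and Zhou \cite{DZ} recently gave an approximation scheme at fixed rank for overlapping supports. The guarantees for general matrices in \cite{PDK,APKD} depend on the spectrum or are additive. The closest worst-case results are those of Chan, Papailiopoulos and Rubinstein \cite{CPR} quoted in the introduction; they also give a $d^{-1/3}$-approximation for every sparsity. See \cite{MI} for other hardness results and \cite{THZ} for a recent comparison. D'Aspremont, Bach and El Ghaoui \cite{dBG} analyze Gaussian rounding of a relaxation of penalized sparse PCA, with a ratio that depends on the value of the relaxation. They also use the case $k=1$ of our dual formula for $F$.

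We borrow several ideas from other areas. Characterizing a threshold by a worst-case gap, and turning any gap instance into a reduction, follows Raghavendra's theory of constraint satisfaction \cite{Rag}. Lemma~\ref{lem:list} is an elementary substitute for conditioning or reweighting in semidefinite hierarchies \cite{BRS,RT,BKS}. Barak et al.\ \cite{BBH} used the theorem of \cite{HM} to prove hardness for the $2\to4$ norm. Reductions whose soundness rests on a central limit theorem appear in \cite{GRSW,BRSa}. De and Servedio \cite{DS} used the Gaussian behavior of polynomials with small flattenings for deterministic counting. Our instances are worst-case relatives of the hidden-direction distributions of \cite{DKS}.

\section{Conclusions}

For any fixed number of disjoint components and any fixed density, sparse PCA has a sharp approximation threshold under the randomized ETH. It is approached by solving matching problems on sketches of constant rank, and the only unavoidable loss comes from replacing a hidden distribution by a Gaussian one. We do not know a closed form for $\rho(k,\delta)$ when $\delta<1$, or whether Theorem~\ref{thm:hard} holds assuming only $\mathrm P\ne\mathrm{NP}$.

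\section*{Supplemental Material}

\section{On the gap between $\rho$ and $\Gamma$ -- An example}\label{sec:example}

One might expect the worst model to have $u=0$, so that $\rho=\Gamma$. This is false. Let $k=1$ and $\delta=1-\zeta$ with $\zeta\to0$. Then $\Gamma=1-O(\zeta^3)$. We show that $\rho=1-(1+o(1))\zeta$, so that eigenvector truncation is optimal to first order.

Put $\theta=1-\sqrt\zeta$. Let $\omega$ be constant and $u=1$. Let $b$ equal $\sqrt{\theta\zeta/\delta}$ with probability $\delta$, and $-\sqrt{\theta\delta/\zeta}$ otherwise. Labeling the event $b>0$ gives
\[
\OPT(u,b)\ge\delta+\theta\zeta=1-\zeta^{3/2}.
\]
A projection of the twin has the form $w=a+\sigma g$ with $a^2+\sigma^2/\theta\le1$. Hence $F(w)\le\E w^2\le1-\sigma^2\sqrt\zeta$. Suppose that $F(w)>1-\zeta$. Then $\sigma^2<\sqrt\zeta$ and $a^2=1-o(1)$, so $w^2\ge1-o(1)$ outside an event of probability $o(\zeta)$. Every labeling discards probability at least $\zeta$, and so $F(w)\le1-(1-o(1))\zeta$. This proves the upper bound on $\rho$.

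Conversely, $\rho(1,\delta)\ge\delta$. Indeed, every $v$ satisfies $\delta\|\E vv^\top\|_2\le\OPT(v)\le\|\E vv^\top\|_2$, and for $k=1$ a model and its twin have the same second moments.

\section{Proofs}

The auxiliary Lemmas~\ref{lem:basic}--\ref{lem:filter} and the cited Facts~\ref{fact:hm} and~\ref{fact:clt} are in Section~\ref{sec:aux}.

\subsection{Guarantees of Algorithm~\ref{alg:list} -- Proof of Lemma~\ref{lem:list}}

Every program is feasible: take $C=B_t$ and give all variables label $0$. Since $\Tr Y_t\le k$, each step adds at most $T$ dimensions. Thus $\dim H_t\le T^3$, and the number of branches is bounded in terms of $k$ and $\eta$.

Let $C_\star\in\B$ attain $\OPT(A)$, and write $P_t=P_{H_t}$. Follow the branch in which $B_t$ is obtained by rounding the coordinates of $P_tC_\star$ toward zero. The deterministic matrix $B_t+(I-P_t)C_\star$ lies in $\B$ and is within Frobenius distance $\eta$ of $C_\star$. Together with the optimal matching for $C_\star$, it is feasible at step $t$, and the square root of its value is at least $\sqrt{\OPT(A)}-\eta$. As $\OPT(A)\le k$, every solution on this branch has value at least $\OPT(A)-2\eta\sqrt k$. So does every mixture of these solutions.

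The sequence $\|P_tC_\star\|_F^2$ is nondecreasing and lies in $[0,k]$. In some block it therefore increases by at most $k/T\le\eta^2$. Let $t_0$ be the first step of that block. For all $t$ in the block, $\|P_tC_\star-P_{t_0}C_\star\|_F\le\eta$, and hence $\|B_t-B_{t_0}\|_F\le3\eta$.

Let $t$ be uniform in the block, and put $C=C_t$ and $Z=C_t-B_t$. Each $Y_t$ is the sum of a matrix of norm at most $\eta^2$ and a symmetric matrix of norm at most $k$ with range in $H_{t+1}\cap H_t^\perp$. These ranges are mutually orthogonal, so
\[
\|\E ZZ^\top\|_2\le\eta^2+k/T\le2\eta^2 .
\]
For $\|\Theta\|_F=1$ this gives $\E\ip{\Theta}{Z}^2\le k\sum_j\E\ip{\Theta^j}{Z^j}^2\le2k\eta^2$. Therefore
\[
\Var\ip{\Theta}{C}\le\E\ip{\Theta}{C-B_{t_0}}^2\le18\eta^2+4k\eta^2\le22k\eta^2. \tag*{$\square$}
\]

\subsection{Guarantees of Algorithm~\ref{alg:main} -- Proof of Theorem~\ref{thm:alg}}\label{sec:pf-alg}

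Here $o(1)$ tends to zero with $\eta$, for fixed $k$ and $\delta$, uniformly in the input. Let $(C,Q)$ be the solution given by Lemma~\ref{lem:list}. We extract a model from it and show that the sketch realizes the twin of that model.

\paragraph{The model.} Let $\pi_j=\delta/(k+1)$ for $j\ge1$, and $\pi_0=1-\sum_{j\ge1}\pi_j$. Replace $Q_{ij}$ by $(1-\eta)Q_{ij}+\eta\pi_j\sum_{j'}Q_{ij'}$. This preserves feasibility, loses at most a factor $1-\eta$ in value, and makes every $Q_{ij}[0,0]$ positive.

Draw $i$ uniformly, and then $L=j$ with probability $Q_{ij}[0,0]$. Next draw $y\in\R^k$ from a finitely supported law for which $(1,y)$ has second moment matrix $Q_{ij}/Q_{ij}[0,0]$. An affine image of a random sign vector will do. Put $w=\sqrt d\,y$. Then $L$ is a labeling for $w$ whose value is the objective of \eqref{eq:sdp}, so $F(w)\ge\OPT(A)-o(1)$. Given $i$, the vectors $w$ and $\sqrt d\,C^\top v_i$ have the same mean and covariance.

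Let $\mu=\E C$ and $Z=C-\mu$, and set
\[
S_0=(\mu^\top\mu)^{1/2},\qquad S=(\E Z^\top Z+\eta I)^{1/2},\qquad E_0=\mu S_0^{+},
\]
where $S_0^+$ is the pseudoinverse. Thus $\|E_0\|_2\le1$ and $\mu=E_0S_0$. Define a model by
\[
\omega=i,\qquad u=\sqrt d\,E_0^\top v_i,\qquad b=S^{-1}\bigl(w-\sqrt d\,\mu^\top v_i\bigr).
\]
We have $w=S_0u+Sb$ and $\|S_0^j\|^2+\|S^j\|^2=\E\|C^j\|^2+\eta\le1+\eta$. Hence
\begin{equation}\label{eq:model-value}
\OPT(u,b)\ge F(w)/(1+\eta)\ge\OPT(A)-o(1).
\end{equation}

\paragraph{The twin.} Let $Z_\ell$ be the Gaussian matrices drawn by the algorithm, taken independent of $i$. Given $i$, the vectors $b_\ell=\sqrt d\,S^{-1}Z_\ell^\top v_i$ are independent with law $\mathcal N(0,\Sigma_i)$. So $\tilde v=(u,b_1,\dots,b_{k^2})$ is the twin. Let the matrix in $\B$ with $k\times k$ blocks $D_0,\dots,D_{k^2}$ attain $\OPT(\tilde v)$. These blocks are deterministic. Consider the Gaussian matrix
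\[
G=E_0D_0+\sum_{\ell\ge1}Z_\ell S^{-1}D_\ell .
\]
Its columns lie in $U$, and $\sqrt d\,G^\top v_i=D_0^\top u+\sum_{\ell\ge1} D_\ell^\top b_\ell$. Since $S^{-1}\E[Z^\top Z]S^{-1}\preceq I$, we have $\E\|G^j\|^2\le\sum_{\ell\ge0}\|D_\ell^j\|^2\le1$. Since $\|S^{-1}\|_2^2\le1/\eta$, every $\Theta$ with $\|\Theta\|_F=1$ satisfies
\[
\Var\ip{\Theta}{G}=\sum_{\ell\ge1}\Var\ip{\Theta D_\ell^\top S^{-1}}{Z}\le22k\eta\sum_{\ell\ge1}\|D_\ell\|_F^2\le22k^2\eta .
\]
By Lemma~\ref{lem:round}, \eqref{eq:rho} and \eqref{eq:model-value}, with probability $1-o(1)$,
\[
\OPT(VP_UV^\top)\ge\OPT(\tilde v)-o(1)\ge\rho(k,\delta)\,\OPT(A)-o(1).
\]
\Match\ loses a factor $1-\eta$, and its output is at least as good on $A\succeq VP_UV^\top$. Finally, truncating the leading eigenvector shows that $\OPT(A)\ge\delta$, so the additive error is also a small relative error. The running time follows from Lemma~\ref{lem:list} and $\dim U\le k^3+k$. \qed

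\subsection{Proof of Theorem~\ref{thm:hard}}\label{sec:pf-hard}

Let $\xi=\epsilon/10$ and $\rho=\rho(k,\delta)$. We may assume $\rho+\epsilon\le1$. Fix a model with $\OPT(u,b)=1$ and $\OPT(\tilde v)<\rho+\xi$.

We may take the conditional probabilities of $b$ given $\omega$ to be rational. Indeed, perturbing them slightly and recentering $b$ moves both the model and its twin slightly in $L^2$, under suitable couplings. Lemma~\ref{lem:basic}(a) then applies, and we rescale. So we can write $b=f_\omega(J)$, where $J$ is uniform on $[m]$ for some $m\ge2$ and is independent of $\omega$. The coordinates $f_{\omega,1},\dots,f_{\omega,k}$ are mean-zero functions on $[m]$.

\paragraph{A symmetric encoding.} Realize $J$ as $J(\gamma)=\arg\max_{a}\gamma_a$ with $\gamma\sim\mathcal N(0,I_m)$. Let $\Pi_q$ be the projection onto the span of the Hermite polynomials of total degree $q$. The bilinear form
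\[
(f,f')\mapsto\E\bigl[\Pi_q(f\circ J)\cdot\Pi_q(f'\circ J)\bigr]
\]
is PSD and invariant under permutations of $[m]$. Its matrix is thus a combination of the identity and the all-ones matrix. On mean-zero functions it therefore equals $\alpha_q^2\,\E[f(J)f'(J)]$, where $\alpha_q\ge0$ does not depend on $f$ or $f'$. By Parseval's identity, $\sum_{q\ge1}\alpha_q^2=1$.

In the notation of Section~\ref{sec:aux}, whenever $\alpha_q>0$ we can write
\[
\Pi_q(f\circ J)=\alpha_q\,I_q(\Phi_qf),
\]
where $\Phi_q$ is a linear isometry from the mean-zero functions into $\Sym^q(\R^m)$. Fix a finite set $\mathcal Q$ of degrees $q\ge1$ with $\alpha_q>0$, large enough that $k\,\E\|b\|^2\sum_{q\notin\mathcal Q}\alpha_q^2\le\xi^2/4$.

\paragraph{The instance.} Let $\eta>0$ be a constant, chosen below. Given a formula with $N$ clauses, let $n$ and $R_q$ be as in Lemma~\ref{lem:filter}. Consider the Euclidean space of tuples
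\[
c=\bigl(c_0,(X_{lq})_{l\in[k],\,q\in\mathcal Q}\bigr),\qquad c_0\in\R^k,\quad X_{lq}\in\Sym^q(\R^n).
\]
Draw $\omega$ and an independent standard Gaussian matrix $G\in\R^{m\times n}$. Define a random vector $v$ in this space by
\begin{equation}\label{eq:instance}
\ip{v}{c}=\ip{u}{c_0}+\sum_{l,q}I_q\bigl(\Phi_qf_{\omega,l}\otimes R_qX_{lq}\bigr)(G),
\end{equation}
where each tensor product is read as a symmetric tensor of order $q$ over $\R^m\otimes\R^n$.

\paragraph{Completeness.} Suppose the formula is satisfiable, and let $x$ be the unit vector of Lemma~\ref{lem:filter}. Then $\gamma=Gx$ is standard Gaussian. For every $\Theta\in\Sym^q(\R^m)$,
\[
I_q(\Theta\otimes x^{\otimes q})(G)=I_q(\Theta)(\gamma),
\]
because this holds for $\Theta=e^{\otimes q}$ and such tensors span.

Let the matrix in $\B$ with blocks $D_0,D$ attain $\OPT(u,b)$. Let the $j$th column of $C$ have $c_0=D_0^j$ and $X_{lq}=D_{lj}\,\alpha_q\,x^{\otimes q}$. Then $C\in\B$, and
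\[
C^\top v=D_0^\top u+D^\top\sum_{q\in\mathcal Q}\Pi_q(f_\omega\circ J)(\gamma).
\]
By the choice of $\mathcal Q$, this is within $L^2$ distance $\xi/2$ of $D_0^\top u+D^\top b$. Lemma~\ref{lem:basic}(a) gives $\OPT(v)\ge1-\xi$.

\paragraph{Soundness.} We claim that if $\eta$ is small enough, then $\OPT(v)\le\OPT(\tilde v)+\xi$ for every unsatisfiable formula. Otherwise there is a sequence of values $\eta\to0$, unsatisfiable formulas, and matrices $C\in\B$ with $F(C^\top v)>\OPT(\tilde v)+\xi$.

Write the $j$th column of $C$ as $(c_0^j,(X^j_{lq}))$, and put $W^j_{lq}=R_qX^j_{lq}$. Pass to a subsequence on which the vectors $c_0^j$ and the inner products $\ip{W^j_{lq}}{W^{j'}_{l'q}}$ converge. Let $D_0^j=\lim c_0^j$ and
\[
\Lambda_{(l,j),(l',j')}=\lim\sum_{q}\ip{W^j_{lq}}{W^{j'}_{l'q}}.
\]
The matrix $\Lambda$ is PSD of order $k^2$. So there are $k\times k$ matrices $D_1,\dots,D_{k^2}$ with $\Lambda_{(l,j),(l',j')}=\sum_{\ell\ge1}(D_\ell)_{lj}(D_\ell)_{l'j'}$. Each $R_q$ is a contraction, so
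\[
\sum_{\ell\ge0}\|D_\ell^j\|^2=\lim\Bigl(\|c_0^j\|^2+\sum_{l,q}\|W_{lq}^j\|^2\Bigr)\le1 .
\]
Thus the blocks $D_0,\dots,D_{k^2}$ form a matrix in $\B$.

Condition on $\omega$, and let $Y^j_{lq}=I_q(\Phi_qf_{\omega,l}\otimes W^j_{lq})$. Since $I_q$ and $\Phi_q$ are isometries,
\[
\E\,Y^j_{lq}Y^{j'}_{l'q'}=\one\{q=q'\}\,(\Sigma_\omega)_{ll'}\,\ip{W^j_{lq}}{W^{j'}_{l'q}},
\]
and these covariances converge. A flattening of $\Phi_qf_{\omega,l}\otimes W^j_{lq}$ is the Kronecker product of flattenings of the two factors. By Lemma~\ref{lem:filter}, its spectral norm is at most $2\sqrt{\eta(\Sigma_\omega)_{ll}}$, which tends to zero. By Fact~\ref{fact:clt}(a), the variables $Y^j_{lq}$ have a joint Gaussian limit. In particular, the vector $(\sum_{l,q}Y^j_{lq})_{j\in[k]}$ converges in law to $\mathcal N(0,\sum_{\ell\ge1}D_\ell^\top\Sigma_\omega D_\ell)$.

Second moments converge as well, and $\omega$ takes finitely many values. Hence $C^\top v$ converges to $D_0^\top u+\sum_{\ell\ge1} D_\ell^\top b_\ell$ in the quadratic Wasserstein distance. Lemma~\ref{lem:basic}(a) gives $\lim F(C^\top v)\le\OPT(\tilde v)$, a contradiction. This proves the claim and fixes $\eta$.

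\paragraph{Sampling.} The vector $v$ has dimension $n^{O(1)}$ and can be sampled in time $n^{O(1)}$. Given $\omega$, its coordinates are Gaussian polynomials of bounded degree and bounded second moment. So $\E\|v\|^4\le n^{O(1)}$ by hypercontractivity. Lemma~\ref{lem:sample} produces an instance $A$ with $\delta d$ an integer,
\[
d=n^{O(1)}=\exp\bigl(\sqrt N\,\mathrm{polylog}\,N\bigr),
\]
and the following property with probability $0.99$. If the formula is satisfiable, then $\OPT(A)\ge1-2\xi$. If it is not, then $\OPT(A)\le\rho+3\xi$.

Since $(\rho+\epsilon)(1-2\xi)>\rho+3\xi$, an algorithm with ratio $\rho+\epsilon$ separates the two cases. A running time of $\exp((\log d)^{2-c})$ is $2^{o(N)}$, contradicting the randomized ETH. \qed

\subsection{Proof of Theorem~\ref{thm:value}}

Label $g$ by the index of its largest squared coordinate if $g_*\ge\tau_*$, and by $0$ otherwise. Each nonzero label has probability $p$. For any scalar $\sigma$ independent of $g$, this labeling shows that
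\begin{equation}\label{eq:scale}
F(\sigma g)\ge k\Gamma\,\E\sigma^2 .
\end{equation}

\emph{(a), upper bound.} Let $\omega$ be constant and $u=0$. Let $b$ take each of the $2k$ values $\pm e_j/\sqrt p$ with probability $p/2$, and be $0$ otherwise. Then $\Sigma_\omega=I$ and $\OPT(u,b)\ge k$. Every projection $w$ of the twin is a centered Gaussian vector with variances at most $1$. \v{S}id\'ak's inequality \cite{Sid} states that $\Pr[\max_j|w_j|\le t]\ge\prod_j\Pr[|w_j|\le t]$. So $\max_jw_j^2$ is stochastically dominated by $g_*$. Lemma~\ref{lem:basic}(b), with all $\tau_j=\tau_*$, gives
\[
F(w)\le k\delta\tau_*+\E(g_*-\tau_*)_+=k\Gamma,
\]
where we use that $\tau_*=0$ if $\delta\ne p$.

\emph{(a), lower bound.} Take any model, and let $\lambda$ and $e$ be the top eigenvalue and a top unit eigenvector of $\E bb^\top$. The projection $(\ip{e}{b_1},\dots,\ip{e}{b_k})$ of the twin has the law of $\sigma g$ with $\E\sigma^2=\lambda$. By \eqref{eq:scale}, $\OPT(\tilde v)\ge k\Gamma\lambda$. Clearly also $\OPT(\tilde v)\ge\OPT(u)$.

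For a labeling $L$, let $h_j=\|\E\,uu^\top\one\{L=j\}\|_2$, so that $\sum_jh_j\le\OPT(u)$. If $\|c_0\|^2+\|c_1\|^2\le1$, then
\[
\E\bigl[(\ip{u}{c_0}+\ip{b}{c_1})^2\one\{L=j\}\bigr]\le\bigl(\sqrt{h_j}\,\|c_0\|+\sqrt\lambda\,\|c_1\|\bigr)^2\le h_j+\lambda .
\]
Hence $\OPT(u,b)\le\OPT(u)+k\lambda\le(1+1/\Gamma)\,\OPT(\tilde v)$.

\emph{(b).} For a random vector $v$, let $\sigma_k(v)$ be the sum of the $k$ largest eigenvalues of $\E vv^\top$. Given $C\in\B$ and $L$, normalize the nonzero functions $\ip{v}{C^j}\one\{L=j\}$ to obtain orthonormal functions $x_j$. The value of $(C,L)$ is $\sum_j(\E\,x_j\ip{v}{C^j})^2\le\sum_j\|\E\,x_jv\|^2$. By Ky Fan's inequality, $\OPT(v)\le\sigma_k(v)$.

For $\delta=1$ we have $F(w)=\E\max_jw_j^2$. Let $C$ be the matrix of top $k$ eigenvectors multiplied by a uniformly random orthogonal matrix. A uniform unit vector $\theta\in\R^k$ satisfies $\E\max_j\theta_j^2=\E[g_*]/k=\Gamma$. So the average of $F(C^\top v)$ is $\Gamma\sigma_k(v)$. The second moment matrix of a twin contains that of its model as a principal block. Thus
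\[
\OPT(\tilde v)\ge\Gamma\sigma_k(\tilde v)\ge\Gamma\sigma_k(u,b)\ge\Gamma\,\OPT(u,b),
\]
which with (a) gives $\rho(k,1)=\Gamma$. For $k=2$, $\E g_*=1+\frac12\E|g_1^2-g_2^2|=1+2/\pi$.

\emph{(c).} By (a) it suffices to estimate $\Gamma$. Each label above has probability $p$, so $\Gamma(k,\delta)\le\Gamma(1,p)=(2+o(1))\,p\ln(1/p)$. For the converse, fix $\epsilon\in(0,1)$, and let $t=(2-\epsilon)\ln(1/p)$ and $\beta=\Pr[g_1^2\ge t]$. Then $\beta/p\to\infty$. As $kp\le1$,
\[
\Pr[g_*\ge t]\ge1-e^{-k\beta}\ge\frac{k\beta}{1+k\beta}\ge\frac{kp}{1+p/\beta}.
\]
The events $\{g_*\ge t\}$ and $\{g_*\ge\tau_*\}$ are nested, so $\Gamma\ge(1-o(1))\,pt$. \qed

\subsection{Proof of Theorem~\ref{thm:svd}}

Let $1=\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $A$. We may assume that its rank exceeds $r$. Since $0\preceq A-A_r\preceq\lambda_rI$,
\begin{equation}\label{eq:tail}
\OPT(A)\le\OPT(A_r)+k\lambda_r .
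\end{equation}
Let $U$ be spanned by the top $r$ right singular vectors of $V$, so that $A_r=VP_UV^\top$. Let $G$ have independent columns with law $\mathcal N(0,P_U/r)$. Its spread is $1/r$. Moreover, $\sqrt d\,G^\top v_i$ has the law of $\sigma g$ with $\E\sigma^2=\Tr(A_r)/r\ge\lambda_r$. Lemma~\ref{lem:round} and \eqref{eq:scale} give $\OPT(A_r)\ge k\Gamma\lambda_r-o(1)$ as $r\to\infty$. By \eqref{eq:tail}, $\OPT(A)\le(1+1/\Gamma)\OPT(A_r)+o(1)$. The theorem follows because $A\succeq A_r$ and $\OPT(A)\ge\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:vanish}}

\emph{(a).} Let $r=\lceil(\ln d\cdot\ln(1/\delta))^{1/2}\rceil$. Since $r=o(\ln d)$, \Match\ achieves ratio $1-o(1)$ on $A_r$ in polynomial time. By \eqref{eq:tail}, it suffices to show that $\OPT(A_r)\ge(2-o(1))\,\delta\ln(1/\delta)\,\lambda_r$.

Write $A_r$ as the Gram matrix of $a_1,\dots,a_d\in\R^r$, and let $c\in\R^r$ be a uniform unit vector. Fix $\epsilon\in(0,1)$, and put $t=(2-\epsilon)\ln(1/\delta)$ and $\beta=\Pr[rc_1^2\ge t]$. The density of $c_1$ is proportional to $(1-x^2)^{(r-3)/2}$, and $t\to\infty$ with $t=o(r)$. So $\beta=e^{-(1+o(1))t/2}$, and $\beta/\delta\to\infty$.

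Let $I=\{i:a_i\ne0,\ r\ip{a_i}{c}^2\ge t\|a_i\|^2\}$. Covering $I$ by sets of size at most $s$ gives
\[
\sum_{i\in I}\ip{a_i}{c}^2\le(1+|I|/s)\,\OPT(A_r).
\]
The left side has expectation at least $\beta t\Tr(A_r)/r\ge\beta t\lambda_r$, and $\E|I|\le\beta d$. Hence $\OPT(A_r)\ge\beta t\lambda_r/(1+\beta/\delta)=(1-o(1))\,\delta t\lambda_r$.

\emph{(b).} Given a formula with $N$ clauses, set
\[
d=2^{\lceil N^{0.9}\rceil},\qquad\delta=s(d)/d,\qquad q=\lceil10\ln(1/\delta)\rceil,\qquad\eta=3^{-q}\delta^6/4 .
\]
Take $n$ and $R_q$ from Lemma~\ref{lem:filter}. For independent standard Gaussian vectors $g_1,\dots,g_q\in\R^n$, define a random $v\in\Sym^q(\R^n)$ by
\[
\ip{v}{X}=\ip{R_qX}{g_1\otimes\dots\otimes g_q}.
\]

If the formula is satisfiable, then $w=\ip{v}{x^{\otimes q}}$ is a product of $q$ independent standard Gaussians. Thus $\E w^2=1$ and $\E|w|=(2/\pi)^{q/2}\le\delta^2$. The event $|w|>\delta$ has probability at most $\delta$, and labeling it gives $\OPT(v)\ge1-\delta^2$.

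Suppose the formula is unsatisfiable. Let $\|X\|\le1$, $W=R_qX$, $w=\ip{v}{X}$ and $\sigma^2=\E w^2=\|W\|^2\le1$. By Wick's formula, $\E w^4$ is a sum of $3^q$ terms, one for each way of choosing, at each of the $q$ positions, a pairing of the four copies of $W$. The three constant choices contribute $3\sigma^4$.

In any other term, some pairing is used at exactly $a$ positions, with $0<a<q$. Summing over the indices at these positions produces two copies of the matrix $W_{(a)}^\top W_{(a)}$, where $W_{(a)}$ is the corresponding flattening. Every remaining index joins one copy to the other. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:filter}, the term is at most $\|W_{(a)}^\top W_{(a)}\|_F^2\le4\eta$. Therefore $\E w^4-3\sigma^4\le\delta^6$.

If $\sigma^2\le\delta$, then $F(w)\le\delta$. Otherwise Fact~\ref{fact:clt}(b) couples $w$ with $w'\sim\mathcal N(0,\sigma^2)$ so that $\Pr[w\ne w']\le2\delta^2$. Both have bounded fourth moments, so $\E(w-w')^2=O(\delta)$. By Lemma~\ref{lem:basic}(a),
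\[
\OPT(v)\le\bigl(\sqrt{\Gamma(1,\delta)}+O(\sqrt\delta)\bigr)^2=(2+o(1))\,\delta\ln(1/\delta).
\]

Finally, $\E\|v\|^4\le(3n^2)^q$, and
\[
\ln(n^q)\le\ln^2(1/\delta)\sqrt N\,\mathrm{polylog}\,N\le N^{0.86+o(1)}=o(\ln d).
\]
So Lemma~\ref{lem:sample} applies with $d$ samples and error $\delta$. A polynomial-time algorithm with ratio $(2+\epsilon)\,\delta\ln(1/\delta)$ would then decide the formula in time $2^{O(N^{0.9})}$. \qed

\section{Auxiliary Technical Lemmata}\label{sec:aux}

For $\tau\in\R_+^k$, let $\psi_\tau(w)=\max\{0,\,w_1^2-\tau_1,\dots,w_k^2-\tau_k\}$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] Under any coupling, $|\sqrt{F(w)}-\sqrt{F(w')}|\le(\E\|w-w'\|^2)^{1/2}$. Consequently $|\sqrt{\OPT(v)}-\sqrt{\OPT(v')}|\le(k\,\E\|v-v'\|^2)^{1/2}$.
\item[(b)] $F(w)=\min_{\tau\in\R_+^k}\ \delta\sum_j\tau_j+\E\,\psi_\tau(w)$.
\item[(c)] If $s=\delta d$ and $i$ is uniform in $[d]$, then $\OPT(VV^\top)=\OPT(\sqrt d\,v_i)$.
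\end{enumerate}
\end{lemma}

\begin{proof}
(a) A labeling for $w$ can be realized jointly with $(w,w')$. Apply the triangle inequality in $L^2$.

(b) $F(w)$ is the supremum of a linear function of the conditional label probabilities, subject to $k$ inequalities that $L\equiv0$ satisfies strictly. The formula is the Lagrangian dual, and Slater's condition gives equality and attainment.

(c) We have $x^\top Ax=\max_{\|c\|\le1}\ip{x}{Vc}^2$. For fixed $C$ and supports $I_1,\dots,I_k$, the maximum of $\sum_j\ip{X^j}{VC^j}^2$ is $\sum_j\sum_{i\in I_j}\ip{v_i}{C^j}^2$. Labelings are the fractional assignments of variables to components of capacity $s$. These form an integral polytope, since $s$ is an integer.
\end{proof}

\begin{lemma}\label{lem:round}
Let $\|V\|_2\le1$. Let $G$ be a Gaussian $n\times k$ matrix, not necessarily centered, with $\E\|G^j\|^2\le1$ and spread at most $\kappa$. Let $U$ be a possibly random subspace containing its columns. Let $w=\sqrt d\,G^\top v_i$, where both $G$ and the independent uniform index $i$ are random. Then, with probability $1-o(1)$,
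\[
\OPT(VP_UV^\top)\ge F(w)-o(1).
\]
The $o(1)$ terms depend only on $k,\delta,\kappa$ and tend to zero as $\kappa\to0$.
\end{lemma}

\begin{proof}
The Gaussian Poincar\'e inequality gives $\Var f(G)\le\kappa\,\E\|\nabla f(G)\|_F^2$. In particular $\Var\|G^j\|^2\le4\kappa$. So with probability $1-o(1)$, all columns satisfy $\|G^j\|^2\le1+\kappa^{1/4}\le2$. Let
\[
f_\tau(G)=\delta\sum_j\tau_j+\frac1d\sum_i\psi_\tau(\sqrt d\,G^\top v_i).
\]
Since $\|\nabla\psi_\tau(y)\|\le2\|y\|$, we have $\|\nabla f_\tau(G)\|_F\le2\|G\|_F$, and so $\Var f_\tau(G)\le4k\kappa$. By Lemma~\ref{lem:basic}(b), $\E f_\tau(G)\ge F(w)$.

On the event above, $f_0(G)\le2k$, so the minimizing $\tau$ lies in $[0,2k/\delta]^k$. Also, $f_\tau$ is $(k+1)$-Lipschitz in $\tau$ for the sup norm. Apply Chebyshev's inequality on a net of this cube whose mesh tends to zero slowly with $\kappa$. This gives $\min_\tau f_\tau(G)\ge F(w)-o(1)$ with probability $1-o(1)$. Finally $P_UG=G$, so parts (b) and (c) of Lemma~\ref{lem:basic} give $\OPT(VP_UV^\top)\ge\min_\tau f_\tau(G)/(1+\kappa^{1/4})$.
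\end{proof}

\begin{lemma}\label{lem:sample}
Fix $k$. Let $v\in\R^D$ be random with $\E\|v\|^4\le\Lambda$, where $\Lambda\ge1$, and let $\epsilon\in(0,1)$. Let the $d$ rows of $V$ be independent copies of $v/\sqrt d$. If $\delta d$ is an integer and $d\ge\mathrm{poly}(D,\Lambda,1/\epsilon)$, then $|\sqrt{\OPT(VV^\top)}-\sqrt{\OPT(v)}|\le\epsilon$ with probability at least $0.99$.
\end{lemma}

\begin{proof}
Let $\xi$ be a small multiple of $\epsilon^2/k$. Put $R=\Lambda/\xi$ and $\bar v=v\one\{\|v\|^2\le R\}$. Then $\E\|v-\bar v\|^2\le\xi$. By Markov's inequality, the empirical version of this quantity is at most $200\xi$ with probability $0.995$. By Lemma~\ref{lem:basic}(a) and (c), it remains to compare $\bar v$ with its empirical distribution.

For both distributions and all $C\in\B$, the minimum in Lemma~\ref{lem:basic}(b) is attained in $[0,R]^k$. The function $\psi_\tau(C^\top\bar v)$ takes values in $[0,R]$. It is $2R$-Lipschitz in $C$, for the largest column norm, and $1$-Lipschitz in $\tau$. Apply Hoeffding's inequality on a net of $O(R/\xi)^{k(D+1)}$ pairs $(C,\tau)$. For polynomial $d$, with probability $0.995$, all empirical means are then within $\xi$ of their expectations.
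\end{proof}

We write $\Sym^q(\R^n)$ for the symmetric tensors of order $q$, with the Euclidean norm. For $0<a<q$, the \emph{flattening} $W_{(a)}$ is the tensor $W$ read as an $n^a\times n^{q-a}$ matrix. We write $I_q$ for the linear isometry from $\Sym^q(\R^n)$ onto the span of the degree-$q$ Hermite polynomials in a standard Gaussian vector $g\in\R^n$. It is determined by $I_q(e^{\otimes q})=\mathrm{He}_q(\ip{e}{g})/\sqrt{q!}$ for unit vectors $e$. Different degrees have orthogonal ranges.

\begin{fact}[{\cite[Sections 3--4]{HM}, building on \cite{ABD}}]\label{fact:hm}
Let a 3SAT formula with $N$ clauses and $\eta\in[2^{-N},1/2]$ be given. For some $n_0\le\exp(\sqrt N\,\mathrm{polylog}\,N\cdot\log(1/\eta))$, one can compute in time $\mathrm{poly}(n_0)$ a Hermitian operator $0\preceq M\preceq I$ on $\mathbb C^{n_0}\otimes\mathbb C^{n_0}$ with the following property. The maximum of $\ip{y\otimes z}{M(y\otimes z)}$ over unit vectors $y,z$ is $1$ if the formula is satisfiable, and at most $\eta$ otherwise.
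\end{fact}

\begin{fact}[{\cite{NuP,PT}; \cite[Chapters 5--6]{NP}}]\label{fact:clt}
\begin{enumerate}
\item[(a)] Fix degrees $q_1,\dots,q_h\ge1$. Consider a sequence of random vectors $(I_{q_1}(W_1),\dots,I_{q_h}(W_h))$, over spaces of any dimension, whose covariance matrices converge. If the spectral norm of every flattening of every $W_i$ tends to zero, then the vectors converge in law to the centered Gaussian with the limiting covariance.
\item[(b)] If $w=I_q(W)$ has variance $\sigma^2>0$, then its total variation distance from $\mathcal N(0,\sigma^2)$ is at most $2\sigma^{-2}(\E w^4-3\sigma^4)^{1/2}$.
\end{enumerate}
\end{fact}

Part (a) is usually stated under the condition that the contraction norms $\|W_{(a)}^\top W_{(a)}\|_F$ tend to zero. These are at most $\|W_{(a)}\|_2\|W\|$.

\begin{lemma}\label{lem:filter}
Given a formula and $\eta$ as in Fact~\ref{fact:hm}, let $n=n_0^4$. There are linear contractions $R_q$ on $\Sym^q(\R^n)$, for $q\ge1$, computable in time $\mathrm{poly}(n^q,1/\eta)$, such that the following holds.
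\begin{itemize}
\item If the formula is satisfiable, some unit $x\in\R^n$ has $R_qx^{\otimes q}=x^{\otimes q}$ for all $q$.
\item Otherwise, for $\|X\|\le1$, every flattening of $R_qX$ has spectral norm at most $2\sqrt\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
We first make the witness symmetric and real. Let $M'$ act on two registers, each equal to $\mathbb C^{n_0}\otimes\mathbb C^{n_0}$, by applying $M$ to the first half of the first register and the second half of the second. In the satisfiable case, let $\phi=y\otimes z$ be a maximizer for $M$; then $M'$ fixes $\phi\otimes\phi$. In the unsatisfiable case, convexity gives $\Tr M'(P\otimes P')\le\eta$ for all PSD matrices $P,P'$ of trace $1$.

Identify $\R^n$ with the Hermitian matrices on one register, and $\R^n\otimes\R^n$ with those on both. Define $K(Y)=M'YM'$. This is a real symmetric operator with $0\preceq K\preceq I$. In the satisfiable case it fixes $x\otimes x$, where $x=\phi\phi^*$. In the unsatisfiable case, Hermitian $Y,Z$ of unit Frobenius norm satisfy
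\begin{equation}\label{eq:K}
\ip{Y\otimes Z}{K(Y\otimes Z)}\le\|M'(Y\otimes Z)\|_F^2\le\Tr M'(Y^2\otimes Z^2)\le\eta .
\end{equation}

Let $R_1=I$. For $q\ge2$, let $K_q$ be the compression of $K\otimes I^{\otimes(q-2)}$ to $\Sym^q(\R^n)$, and put $R_q=K_q^{\,t}$ with $t=\lceil1/\eta\rceil$. The first assertion is immediate.

For the second, let $W=R_qX$ and $0<a<q$. Let $K'$ denote $K$ acting on positions $a$ and $a+1$. Since $W$ is symmetric,
\[
\|(I-K')W\|^2\le\ip{W}{(I-K')W}=\ip{W}{(I-K_q)W}\le\max_{0\le\lambda\le1}\lambda^{2t}(1-\lambda)\le\eta .
\]
Let $y$ and $z$ be unit tensors on the first $a$ and the last $q-a$ positions. The partial trace of $(y\otimes z)(y\otimes z)^\top$ onto positions $a$ and $a+1$ is a product of two real PSD matrices of trace $1$. By \eqref{eq:K} and convexity,
\[
\|K'(y\otimes z)\|^2\le\ip{y\otimes z}{K'(y\otimes z)}\le\eta .
\]
Hence $|\ip{W}{y\otimes z}|\le\|(I-K')W\|+\|K'(y\otimes z)\|\le2\sqrt\eta$.
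\end{proof}

\end{document}
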